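\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\im}{\mathrm{i}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IC}{\mathbb{C}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IT}{\mathbb{T}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ind}{\operatorname{ind}}

\title[Exponentially many stagnation points]{Exponentially Many Stagnation Points in Phase Retrieval with One Random Illumination and a Loose Support}
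\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
One random phase illumination and three known nonzero pixels almost surely determine an object of rank $\geq 2$. It is shown that, when the support is only loosely known, this absolute uniqueness gives neither stability nor freedom from stagnation. Take \emph{any} complex-valued object in dimension $d\geq2$ whose energy is spread over a cube of $S$ pixels, in a field of view wider than the cube by a factor $(\log S)^{1+\ep}$, and let a fixed number of pixels of the cube be known. With probability exponentially close to one, the Fourier magnitude residual is proved to have $e^{cS}$ false local minima. They lie in disjoint regions which the Error Reduction algorithm cannot leave. Throughout these regions the residual is smaller than every power of $1/S$, yet the regions contain images at constant relative distance from the object and from one another. Under a sector constraint, $\exp(cS/\log^2S)$ such regions are obtained with high probability, at relative distance $c/\log S$, for objects which decay from the cube at a stretched exponential rate and whose phases stay away from the edges of the sector. Both exponents are optimal up to logarithmic factors. Real-valuedness constraints and multiple illuminations are not covered.
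\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks for an object given the magnitude of its Fourier transform. The iterative algorithms used for this task often stagnate, and there are two evident suspects: the solution is not unique, and the problem is not convex.

Fannjiang \cite{F} removed the first suspect by illuminating the object with a known random field. For every object whose support is not contained in a line, the $z$-transform then becomes irreducible with probability one. A little prior knowledge, such as a constraint at a few pixels or a sector containing the phases, disposes of the shifted and twin images. The same paper asks how much of the stagnation is due to each suspect. It observes that under absolute uniqueness the error must vanish with the residual, and reports experiments with a positive image in which stagnation disappears. It is natural to ask whether its uniqueness theorems for a single illumination can be improved to stability, or to the absence of false local minima.

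We show that, for point constraints and sector constraints on complex-valued objects, they cannot. The number of false local minima can be nearly as large as the dimension of the problem permits.

Here is the setting. Let $d\geq2$ and let the unknown array $f$ vanish outside the field of view
\[
\cN=\{n\in\IZ^d:|n|_\infty\leq N\}.
\]
The illumination $\{\lambda(n)\}_{n\in\cN}$ is known, with entries independent and uniformly distributed on the unit circle. The bulk of the object will occupy a smaller cube $Q=\{|n|_\infty\leq L\}$, $L$ an integer. We measure frequency in units of the speckle size, and so write the Fourier transform as
\[
\widehat g(x)=L^{-d/2}\sum_n g(n)e^{-2\pi\im n\cdot x/L},\qquad x\in\IT=\IR^d/L\IZ^d.
\]
It is unitary from $\ell^2(\IZ^d)$, whose norm is written $\|\cdot\|$, to $L^2(\IT)$. Throughout, $F=\widehat{\lambda f}$ and $G=\widehat{\lambda g}$. As in \cite{F}, the data are the values of $|F|$ on the Nyquist grid $\cM=(L/M)\IZ^d/L\IZ^d$, where $M=4N+1$. The \emph{residual} of $g\in\IC^{\cN}$ is
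\[
r(g)=\big\||G|-|F|\big\|_{\cM},\qquad \|V\|^2_{\cM}=(L/M)^d\sum_{x\in\cM}|V(x)|^2.
\]
With this normalization $\|G\|_{\cM}=\|g\|$. Prior knowledge is a closed set $\cC\subset\IC^{\cN}$ containing $f$, and errors are measured by $\dist(g,g')=\min_{\alpha\in\IR}\|g-e^{\im\alpha}g'\|$.

Much is known about stagnation from computation. Fienup and Wackerman \cite{FW} linked it to the reversal of zeros of the Fourier transform, and Wackerman and Yagle \cite{WY} used the real zeros, or vortices, to escape from it. Seldin and Fienup \cite{SF} explored the minima for very small arrays. Guizar-Sicairos and Fienup \cite{GF} found that stagnated reconstructions agree with the object in some regions of frequency space and with its twin in others. The closest mathematical work is that of Barnett, Epstein, Greengard and Magland \cite{BEGM}, for uniform illumination. They identify loose supports and soft edges as causes of ill-conditioning, and construct near-ambiguities for special images whose spectrum consists of separated islands. They also report, as an empirical fact, that false local minima are very numerous. We know of no published proof of an exponential lower bound on their number for a uniquely determined object. The positive results for random illumination that we mention for comparison use more information. Local convergence is proved in \cite{CFL} for real objects or two illuminations, and stable recovery in \cite{CJWX} for logarithmically many illuminations.

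Our starting point is that random illumination fills the diffraction pattern with vortices of a standard shape (Theorem \ref{thm:vortex}). Each can be replaced by its twin without changing the Fourier magnitude anywhere (Lemma \ref{lem:flip}). This does not contradict irreducibility, because the new array has an infinite tail. The tail is so small, however, that cutting it off leaves almost no residual. To undo a reversal one must change a winding number, and that cannot be done while the residual stays small.

Fix $s\in(0,1)$ and suppose that
\begin{equation}\label{scales}
(\log N)^2\leq L\leq \frac{N}{(20d\log N)^{1/s}}.
\end{equation}
For every object whose energy is spread over $Q$ in the sense of (\ref{adm}) below, and any fixed number of known pixels in $Q$, we obtain with high probability $\exp(cL^d)$ traps for descent methods (Theorem \ref{thm:point}). The residual in these traps is at most $\exp(-\frac12(N/L)^s)$. They contain images at mutual distance at least $c\|f\|$.

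A sector constraint is harder to respect, since it involves every pixel. We combine the reversals with random phase twists, which make their average effect harmless. If $|f(n)|$ is comparable to $\exp(-|n/L|^s)$, this gives $\exp(cL^d/\log^2N)$ traps, even when every pixel is known in advance to within one percent (Theorem \ref{thm:sector}). Under point constraints and convex sector constraints there are never more than $\exp(CN^d)$ traps at one level (Proposition \ref{prop:upper}). So both exponents are sharp up to logarithms when $N/L$ is a power of $\log N$.

The margin required by (\ref{scales}) is essential to our proofs, and so is the freedom to perturb $f$ in complex directions. We make no claim about a tight support constraint, the positivity constraint used in the experiments of \cite{F}, or two illuminations.

Section \ref{sec:sources} recalls uniqueness and defines traps. Section \ref{sec:vortex} produces and reverses the vortices, with one proof deferred to the Appendix. Section \ref{sec:stag} contains the main results and Section \ref{sec:concl} the conclusions.

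\section{Sources of stagnation}\label{sec:sources}

Exact ambiguity is controlled by the following result. It is the combination of Theorems 1 and 2 of \cite{F}, the first of which goes back to Hayes \cite{H}.

\begin{theorem}[\cite{F}]\label{thm:F}
Suppose that the support of $f$ is not contained in a line. With probability one, every $g\in\IC^{\cN}$ with $|G|=|F|$ on $\IT$ satisfies
\begin{equation}\label{trivial}
\lambda g=e^{\im\alpha}(\lambda f)(\cdot+m)\qquad\text{or}\qquad
\lambda g=e^{\im\alpha}\,\overline{(\lambda f)(m-\cdot)}
\end{equation}
for some $\alpha\in\IR$ and $m\in\IZ^d$.
\end{theorem}

The samples on $\cM$ control the magnitude on all of $\IT$.

\begin{lemma}\label{lem:interp}
For every $g\in\IC^{\cN}$,
\[
\sup_{\IT}\big||G|^2-|F|^2\big|\leq (M/L)^d\,r(g)\,\big(2\|f\|+r(g)\big).
\]
\end{lemma}

\begin{proof}
The function $q=|G|^2-|F|^2$ has frequencies $|n|_\infty\leq2N$. Hence
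\[
q(x)=\sum_{y\in\cM}K(x-y)q(y),\qquad K(x)=M^{-d}\sum_{|n|_\infty\leq2N}e^{-2\pi\im n\cdot x/L}.
\]
Now use $|K|\leq1$ and apply the Cauchy--Schwarz inequality to $q=(|G|-|F|)(|G|+|F|)$.
\end{proof}

We call $g\in\IC^{\cN}$ an \emph{exact solution} if $r(g)=0$. The next statement is a variant of the two-point theorem of \cite{F}, proved by the same argument.

\begin{corollary}\label{cor:unique}
Let $f$ be as in Theorem \ref{thm:F} and let $n_1,n_2,n_3$ be distinct points of its support. With probability one, $f$ is the only exact solution that agrees with $f$ at these points.
\end{corollary}

\begin{proof}
Fix $m$. The first alternative in (\ref{trivial}) forces
$\lambda(n_1)\lambda(n_2+m)\overline{\lambda(n_1+m)\lambda(n_2)}$
to take a value determined by $f$ and $m$. For $m\neq0$ this is a nonconstant monomial in the phases, so the event has probability zero. For $m=0$ we get $g=f$. In the second alternative choose $i\neq j$ with $n_i+n_j\neq m$, and argue in the same way with
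$\lambda(n_i)\lambda(m-n_i)\overline{\lambda(n_j)\lambda(m-n_j)}$.
\end{proof}

\begin{remark}
We use three points because the phases at two points $n_1,n_2$ do not exclude the twin with $m=n_1+n_2$, when that twin fits in $\cN$.
\end{remark}

Stagnation has a second source, which uniqueness does not address: the set
\[
\Omega_t=\{g\in\cC:r(g)\leq t\}
\]
may be disconnected. This set is compact, because $r(g)\geq\|g\|-\|f\|$.

\begin{definition}
A \emph{trap at level $t$} is a nonempty set $\cT\subset\Omega_t$ which is both open and closed in $\Omega_t$ and satisfies $0<\min_{\cT}r<t$.
\end{definition}

For convex $\cC$, one step $g\mapsto g^+$ of the Error Reduction (ER) algorithm \cite{Fie} is
\[
V=|F|\,\frac{G}{|G|}\ \text{ on }\cM,\qquad
g^+=\operatorname*{arg\,min}_{g'\in\cC}\|\widehat{\lambda g'}-V\|_{\cM}.
\]
Where $G=0$, the quotient $G/|G|$ is any number of modulus one.

\begin{lemma}\label{lem:trap}
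A trap $\cT$ has nonempty interior in $\cC$, and no continuous path in $\Omega_t$ leaves it. Every minimizer of $r$ on $\cT$ is a local minimizer of $r$ on $\cC$ and is not an exact solution. If $\cC$ is convex, then ER maps $\cT$ into itself and fixes these minimizers.
\end{lemma}

\begin{proof}
The set $\{g\in\cT:r(g)<t\}$ is open in $\cC$ and contains the minimizers. Since paths are connected, this proves everything but the last sentence. The function $g'\mapsto\|\widehat{\lambda g'}-V\|^2_{\cM}$ is strictly convex, dominates $r(g')^2$, and equals $r(g)^2$ at $g$. So $r\leq r(g)$ on the segment from $g$ to $g^+$, which therefore stays in $\cT$. Moreover $r(g^+)<r(g)$ unless $g^+=g$.
\end{proof}

\section{Vortices}\label{sec:vortex}

From now on we fix $d\geq2$, numbers $s,\kappa,\eta\in(0,1)$ and an integer $k\geq0$. Positive constants $c,C$ depend only on these parameters. We assume (\ref{scales}) and that $N$ is large in terms of the parameters. Put
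\begin{equation}\label{Wt}
W(n)=\exp(-|n/L|^s),\qquad t=\exp\big(-\tfrac12(N/L)^s\big)\leq N^{-10d}.
\end{equation}
An object $f\in\IC^{\cN}$ is \emph{admissible} if
\begin{equation}\label{adm}
|f(n)|\leq\kappa^{-1}W(n)\quad\text{for all }n,\qquad \sum_{n\in Q}|f(n)|^2\geq\kappa L^d.
\end{equation}
The main example is an image with a black margin: $f$ vanishes outside $Q$, $|f|\leq1$, and the mean of $|f|^2$ over $Q$ is bounded below. Its sparsity is comparable to $L^d$. Every admissible object has $cL^d\leq\|f\|^2\leq CL^d$. It also has at least $cL^d$ nonzero pixels in $Q$, so Theorem \ref{thm:F} applies to it.

For a function $u$ on $\IT$ write $\widetilde u(n)=\int_{\IT}u(x)e^{2\pi\im n\cdot x/L}dx$. Thus $u$ is the Fourier transform of $L^{-d/2}\widetilde u$, which we call the \emph{array of $u$}, and $\widetilde{uv}=L^{-d}\,\widetilde u*\widetilde v$. We use two norms,
\[
\|u\|_A=L^{-d}\sum_{n\in\IZ^d}|\widetilde u(n)|\,W(n)^{-s},\qquad
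\|u\|_B=\sup_{n\in\IZ^d}\frac{|\widetilde u(n)|}{W(n)}.
\]
Both are invariant under translation and conjugation, and
\[
\|u\|_{L^\infty}\leq\|u\|_A\leq C\|u\|_B,\qquad \|u\|_{L^2}\leq C\|u\|_B,\qquad \|uv\|_A\leq\|u\|_A\|v\|_A.
\]
By concavity $(a+b)^s\leq a^s+sb^s$ for $0\leq b\leq a$. Hence
\begin{equation}\label{weight}
W(n)W(m)\leq W(n+m)\big(W(n)^{1-s}+W(m)^{1-s}\big),
\end{equation}
which gives the product estimate of Moser type
\begin{equation}\label{tame}
\|uv\|_B\leq\|u\|_A\|v\|_B+\|u\|_B\|v\|_A.
\end{equation}
By induction $\|u^j\|_B\leq j\|u\|_A^{j-1}\|u\|_B$. Summing power series, we obtain
\begin{equation}\label{series}
\|e^u-1\|_B\leq e^{\|u\|_A}\|u\|_B,\qquad
\|\log(1+u)\|_B\leq2\|u\|_B\ \text{ if }\|u\|_A\leq\tfrac12.
\end{equation}

Next we choose cutoffs. Let $s'=(1+s)/2$ and let $\cG$ be the class of compactly supported Gevrey functions of order $1/s'$ on $\IR^d$. We use the following standard facts \cite[Ch.~1]{R}. The class $\cG$ is an algebra, is closed under multiplication by polynomials, and contains cutoffs between any two concentric balls. Every $\chi\in\cG$ satisfies
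\begin{equation}\label{gevrey}
|\check\chi(\xi)|\leq C_\chi\exp(-c_\chi|\xi|^{s'}),\qquad \check\chi(\xi)=\int_{\IR^d}\chi(x)e^{2\pi\im\xi\cdot x}dx.
\end{equation}
For $0\leq j\leq4$ fix $\chi_j\in\cG$ with values in $[0,1]$, equal to $1$ for $|x|\leq(j+1)/10$ and supported in $|x|<(j+2)/10$. The model vortex is
\[
P=\chi_3+\chi_0\cdot(\omega-1),\qquad \omega(x)=x_1+\im x_2.
\]
Thus $P=\omega$ for $|x|\leq1/10$, and $P=1$ for $2/10\leq|x|\leq4/10$. We regard $\chi_0,\dots,\chi_3$ and $P$ also as functions on $\IT$. By (\ref{gevrey}) their $B$-norms are bounded uniformly in $L$.

Let $Y=\IZ^d/L\IZ^d$ be the set of \emph{sites}. For $y\in Y$ put
\[
U_y(x)=\chi_3(x)F(y+x).
\]
Finally, set $\delta=1/200$.

\begin{theorem}\label{thm:vortex}
There is a constant $T\geq1$ such that the following holds for every admissible $f$.

(i) With probability at least $1-e^{-cL^d}$, at least $cL^d$ sites $y$ satisfy
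\begin{equation}\label{good}
\|T^{-1}U_y-P\|_A\leq\delta.
\end{equation}

(ii) Always $\max_y\|U_y\|_B\leq CL^{d/2}$. With probability at least $1-N^{-2}$, we have $\max_y\|U_y\|_B\leq C\sqrt{\log N}$.
\end{theorem}

The proof is in the Appendix. A site satisfying (\ref{good}) is called \emph{good}, and $Y_0$ denotes the set of good sites.

We now reverse the vortex at a good site. We also rotate the phase near the site by an angle $\tau$. After averaging over $\tau$, the modification is the same linear function of $F$ at every site, good or not.

\begin{lemma}\label{lem:flip}
For $y\in Y$ and $\tau\in[-\pi,\pi]$ there is a function $\Delta_{y,\tau}$, supported in $|x|\leq4/10$, with the following properties.

(a) $|F(y+x)+\Delta_{y,\tau}(x)|=|F(y+x)|$ for all $x$.

(b) If $y$ is good, then $F(y+x)+\Delta_{y,\tau}(x)=e^{\im\tau}\,\overline{F(y+x)}$ for $|x|\leq2/10$.

(c) $\|\Delta_{y,\tau}\|_B\leq C(1+\|U_y\|_B)$.

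(d) The average of $\Delta_{y,\tau}(x)$ over $\tau$ is $\beta(x)F(y+x)$, where $\beta$ does not depend on $y$ or $F$ and $\|\beta\|_B\leq C$.
\end{lemma}

\begin{proof}
Write $U=U_y$. If $y$ is not good, let $U'=U$. If $y$ is good, let
\[
u=T^{-1}U-P,\qquad\theta=\operatorname{Im}\log(1+u),\qquad
U'=Ue^{-2\im\chi_1\theta}+\chi_1\big(\overline U-Ue^{-2\im\theta}\big).
\]
In the latter case, $U'=\overline U$ for $|x|\leq2/10$, where $\chi_1=1$. For $2/10\leq|x|\leq3/10$ we have $U=T(1+u)$, so $\overline U=Ue^{-2\im\theta}$ and the second term of $U'$ vanishes. For $|x|\geq3/10$ we have $U'=U$. So $|U'|=|U|$ everywhere in both cases. Define
\[
\Delta_{y,\tau}=U'e^{\im\tau\chi_2}-U.
\]
It is supported in $|x|\leq4/10$, where $U=F(y+\cdot)$. This gives (a) and (b).

At a good site, each of $U,u,\theta,\chi_1\theta,e^{-2\im\theta}-1$ and $e^{-2\im\chi_1\theta}-1$ has $A$-norm at most $C$. By (\ref{tame}) and (\ref{series}), each has $B$-norm at most $C(1+\|U\|_B)$. Applying (\ref{tame}) to
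\[
U'-U=U(e^{-2\im\chi_1\theta}-1)+\chi_1\big(\overline U-U-U(e^{-2\im\theta}-1)\big)
\]
gives $\|U'-U\|_B\leq C(1+\|U\|_B)$. This bound is trivial at the other sites. Since $\Delta_{y,\tau}=(U'-U)+U'(e^{\im\tau\chi_2}-1)$ and $\|e^{\im\tau\chi_2}-1\|_B\leq C$, we get (c).

Let $\beta$ be the average of $e^{\im\tau\chi_2}-1$. Then $1+\beta=0$ for $|x|\leq3/10$, and $U'=U$ elsewhere. So the average of $\Delta_{y,\tau}$ is $(1+\beta)U'-U=\beta U=\beta F(y+\cdot)$.
\end{proof}

\section{Stagnation}\label{sec:stag}

In this section $Z\subset Q$ is a deterministic set of at most $k$ pixels at which the object may be known exactly. If $Z$ contains three points of the support and $\cC$ prescribes the values there, then absolute uniqueness holds almost surely by Corollary \ref{cor:unique}.

\subsection{Point constraint}

\begin{theorem}\label{thm:point}
Assume (\ref{scales}) and let $f$ be admissible. Let $\cC$ be any closed set containing
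\[
\{g\in\IC^{\cN}:\ g=f\text{ on }Z,\ \ \|g-f\|\leq\eta\|f\|\}.
\]
With probability at least $1-e^{-cL^d}$ there are
\[
J\geq\exp(cL^d)
\]
disjoint traps $\cT_1,\dots,\cT_J$ at level $t=\exp(-\frac12(N/L)^s)$ with the following properties.

(i) If $g$ lies in one of these traps, and $g'$ lies in another or is an exact solution, then $\dist(g,g')\geq c\sqrt{L/N}\,\|f\|$.

(ii) There are $g_j\in\cT_j$ such that any two of $f,g_1,\dots,g_J$ are at distance at least $c\|f\|$ in the sense of $\dist$.
\end{theorem}

\begin{remark}
For an image of sparsity $S$ with a black margin, take $N/L$ comparable to $(\log S)^{1+\ep}$ and $s>1/(1+\ep)$. Then there are $e^{cS}$ traps, and $t$ is smaller than every power of $1/S$. By (i), the relative error stays above $c(\log S)^{-(1+\ep)/2}$ throughout each trap. By (ii), noise of size $t$ leaves $e^{cS}$ substantially different members of $\cC$ consistent with the data, whatever algorithm is used.
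\end{remark}

\begin{proof}
Put $v=\lambda f$ and
\[
R(m)=\sum_nv(n+m)\overline{v(n)},\qquad R'(m)=\sum_nv(n)v(m-n).
\]
Apart from $R(0)=\|f\|^2$, these sums have mean zero. Changing one $\lambda(n)$ changes them by at most $CW(n)$, and $\sum W^2\leq CL^d$. By the bounded differences inequality \cite{BLM}, with probability at least $1-e^{-cL^d}$,
\begin{equation}\label{corr}
|R(n-n')|\leq\frac{\|f\|^2}{8k}\ \ (n\neq n'),\qquad |R'(n+n')|\leq\frac{\|f\|^2}{8k},\qquad n,n'\in Z.
\end{equation}
Fix an illumination for which (\ref{corr}) and the conclusions of Theorems \ref{thm:F} and \ref{thm:vortex}(i) hold.

The construction has a small parameter $\rho\leq1/2$. Here it will be a constant, but for later use we assume only that $\rho L^d$ is large. The constants below do not depend on $\rho$.

\medskip\noindent\emph{Step 1: random reversals.}
Choose independent variables $\ep_y,\tau_y$ for $y\in Y$. Here $\ep_y\in\{0,1\}$ has mean $\rho$, and $\tau_y$ is uniform on $[-\pi,\pi]$. Put
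\begin{equation}\label{H}
H=F+\sum_{y\in Y}\ep_y\Delta_{y,\tau_y}(\cdot-y),\qquad I=\{y\in Y_0:\ep_y=1\},
\end{equation}
and let $h$ be the array of $H$. The summands have disjoint supports of volume at most one. So $|H|=|F|$ on $\IT$, and $\IE\|H-F\|_{L^2}^2\leq4\rho\|f\|^2$. Lemma \ref{lem:flip}(c) and Theorem \ref{thm:vortex}(ii) give
\begin{equation}\label{crude}
\|H\|_B\leq CL^{3d/2}.
\end{equation}
By Lemma \ref{lem:flip}(d),
\[
\IE(H-F)(x)=\rho F(x)\sum_{y\in Y}\beta(x-y)=\rho F(x)\sum_{j\in\IZ^d}\widetilde\beta(Lj)e^{-2\pi\im j\cdot x}.
\]
With (\ref{weight}), this gives
\begin{equation}\label{mean}
|\IE h(n)-v(n)|\leq C\rho\sum_{j\in\IZ^d}W(Lj)W(n-Lj)\leq C\rho\,W(n).
\end{equation}
The variance of $h(n)$ is at most $\rho L^{-d}\sum_y\IE\|\Delta_{y,\tau_y}\|_{L^1}^2\leq4\rho L^{-d}\|f\|^2\leq C\rho$. By Markov's inequality there is an event $\cE$ of probability at least $3/4$ on which
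\begin{equation}\label{E}
\|H-F\|_{L^2}\leq C\sqrt\rho\,\|f\|,\qquad b:=\|(h-v)1_Z\|\leq C\sqrt\rho.
\end{equation}
In Steps 2--4 we fix an outcome in $\cE$.

\medskip\noindent\emph{Step 2: restoring the known pixels.}
For an array $w$ supported in $Z$ with $\|w\|\leq1$, define the real function
\[
\psi_w=2L^d\|f\|^{-2}\operatorname{Im}\big(\widehat w\,\overline F\big).
\]
Since $W(n'-n)\leq CW(n)$ for $n'\in Q$, we have $\|\psi_w\|_B\leq C\|w\|$. Decompose
\[
He^{\im\psi_w}-F=(H-F)+\im\psi_wF+\im\psi_w(H-F)+(e^{\im\psi_w}-1-\im\psi_w)H.
\]
The second term equals $L^d\|f\|^{-2}(\widehat w|F|^2-\overline{\widehat w}F^2)$. Its array is
\[
n\mapsto\|f\|^{-2}\sum_{n'\in Z}\Big(w(n')R(n-n')-\overline{w(n')}R'(n+n')\Big).
\]
By (\ref{corr}), the restriction of this array to $Z$ is within $\|w\|/4$ of $w$. Each entry of the array of a function $u$ is at most $L^{-d/2}\|u\|_{L^1}$. So the entries coming from the last two terms are at most
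\[
L^{-d/2}\|\psi_w\|_{L^2}\big(\|H-F\|_{L^2}+\|\psi_w\|_{L^\infty}\|H\|_{L^2}\big)\leq C\|w\|(\sqrt\rho+\|w\|).
\]
Thus the array of $He^{\im\psi_w}-F$, restricted to $Z$, is $(h-v)1_Z+w+e(w)$ with $e$ continuous. If $\rho$ is small, then $\|e(w)\|\leq\|w\|/2$ on the ball $\|w\|\leq2b$. The map $w\mapsto-(h-v)1_Z-e(w)$ therefore sends this ball into itself. By Brouwer's theorem it has a fixed point $w$.

Put $\psi=\psi_w$ and $H'=He^{\im\psi}$, and let $h'$ be the array of $H'$. Then
\begin{equation}\label{Hprime}
|H'|=|F|\text{ on }\IT,\qquad h'=v\text{ on }Z,\qquad\|\psi\|_B\leq C\sqrt\rho.
\end{equation}

\medskip\noindent\emph{Step 3: truncation.}
Define $g=\overline\lambda h'$ on $\cN$, and $g=0$ elsewhere. Then $g=f$ on $Z$, and
\[
\|g-f\|\leq\|H'-F\|_{L^2}\leq C\sqrt\rho\,\|f\|.
\]
So $g\in\cC$ if $\rho$ is small. By (\ref{tame}), (\ref{series}) and (\ref{crude}) we have $\|H'\|_B\leq CL^{3d/2}$, that is, $|h'|\leq CL^dW$. For any $D>0$,
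\begin{equation}\label{tail}
\sum_{|n|>D}W(n)\leq e^{-\frac34(D/L)^s}\sum_nW(n)^{1/4}\leq CL^de^{-\frac34(D/L)^s}.
\end{equation}
Since $|H'|=|F|$ and $e^{-\frac14(N/L)^s}\leq N^{-5d}$, it follows that
\begin{equation}\label{res}
r(g)\leq L^{d/2}\|G-H'\|_{L^\infty}\leq\sum_{n\notin\cN}|h'(n)|\leq CL^{2d}N^{-5d}\,t<t.
\end{equation}

\medskip\noindent\emph{Step 4: winding numbers.}
Consider the ring
\[
\Gamma=\big\{x:\ \tfrac1{40}\leq|\omega(x)|\leq\tfrac1{20},\ \ |(x_3,\dots,x_d)|\leq\tfrac1{20}\big\}\subset\big\{|x|\leq\tfrac1{10}\big\}.
\]
It is a union of circles parallel to the $(x_1,x_2)$-plane, all homotopic in $\Gamma$. At a good site $|F(y+\cdot)-T\omega|\leq\delta T$ on $\Gamma$. In particular $|F|\geq T/50$ on $y+\Gamma$.

Let $g'\in\IC^{\cN}$ have $r(g')\leq t$, and put $G'=\widehat{\lambda g'}$. By Lemma \ref{lem:interp} and (\ref{Wt}),
\begin{equation}\label{nonzero}
|G'|\geq T/100\quad\text{on }y+\Gamma,\qquad y\in Y_0.
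\end{equation}
Hence the winding number $\ind_y(g')$ of $G'$ along the circles of $y+\Gamma$ is well defined. It is locally constant on $\{r\leq t\}$. For $I'\subset Y_0$, say that $g'$ has \emph{type} $I'$ if
\[
\ind_y(g')=-1\ \text{ for }y\in I',\qquad \ind_y(g')=1\ \text{ for }y\in Y_0\setminus I'.
\]
The set $\cT(I')$ of points of $\Omega_t$ of type $I'$ is open and closed in $\Omega_t$. Constant and linear phase factors do not change these winding numbers, and conjugation negates them. By Theorem \ref{thm:F}, every exact solution has type $\emptyset$ or $Y_0$.

Take $\rho$ so small that $\|\psi\|_{L^\infty}\leq\delta$. By Lemma \ref{lem:flip}(b) and (\ref{res}), the array $g$ of Step 3 satisfies, on $\Gamma$,
\begin{equation}\label{model}
\begin{aligned}
|G(y+\cdot)-Te^{\im\tau_y}\overline\omega|&\leq2\delta T&&\text{for }y\in I,\\
|G(y+\cdot)-T\omega|&\leq2\delta T&&\text{for }y\in Y_0\setminus I.
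\end{aligned}
\end{equation}
So $g$ has type $I$. In view of (\ref{res}), $\cT(I)$ is a trap whenever $I\neq\emptyset,Y_0$.

\medskip\noindent\emph{Step 5: counting.}
Let $\nu=|Y_0|\geq cL^d$. For a fixed $I'\subset Y_0$, the size of the symmetric difference $I\triangle I'$ is a sum of $\nu$ independent Bernoulli variables, each of mean at least $\rho$. By Chernoff's bound,
\[
\IP\{|I\triangle I'|<\rho\nu/2\}\leq e^{-\rho\nu/8}.
\]
Start a list with $\emptyset$ and $Y_0$. We have $\IP(\cE)\geq1/2$. So, as long as the list has fewer than $\frac12e^{\rho\nu/8}$ members, some outcome in $\cE$ gives a set $I$ that differs from every member in at least $\rho\nu/2$ sites. Append it and repeat. This produces $J\geq\exp(c\rho L^d)$ sets $I_j$, with disjoint traps $\cT_j=\cT(I_j)$ and points $g_j\in\cT_j$.

\medskip\noindent\emph{Step 6: distances.}
Let $g,g'$ be as in (i), and put $V=G-e^{\im\alpha}G'$. Their winding numbers differ at $\rho\nu/2$ sites or more. At such a site $y$, (\ref{nonzero}) shows that $\max|V|\geq T/100$ on every circle of $y+\Gamma$. On each of these circles,
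\[
\max|V|^2\leq C\oint\big(|V|^2+|V||\nabla V|\big).
\]
Integrate over the circles and sum over the sites. The array of $V$ is supported in $\cN$, so $\|\nabla V\|_{L^2}\leq C(N/L)\|V\|_{L^2}$. We obtain $\rho\nu\leq C(N/L)\|V\|^2_{L^2}$, and therefore
\begin{equation}\label{far1}
\dist(g,g')\geq c\sqrt{\rho L/N}\,\|f\|.
\end{equation}

Now let $g,g'$ be two of $f,g_1,\dots,g_J$. The object $f$ satisfies (\ref{model}) with $I=\emptyset$. The functions $\omega$ and $\overline\omega$ are orthogonal in $L^2(\Gamma)$. So at each site where the types differ, (\ref{model}) gives
\[
\|V\|_{L^2(y+\Gamma)}\geq T\Big(\frac{\sqrt2}{40}-4\delta\Big)|\Gamma|^{1/2}\geq c.
\]
Summing the squares, we find
\begin{equation}\label{far2}
\dist(g,g')\geq c\sqrt\rho\,\|f\|.
\end{equation}
The theorem follows on taking $\rho$ to be a small constant.
\end{proof}

\subsection{Sector constraint}

Suppose that the phases of the object are known to lie in $[a,b]$. This excludes the twin image with overwhelming probability \cite[Theorem 4]{F}, since every pixel of the twin must pass a test. The next theorem shows that a great many local twins pass all the tests at once. It concerns objects with soft edges, such as an arbitrary image of bounded contrast seen through a beam with profile $W$.

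\begin{theorem}\label{thm:sector}
Assume (\ref{scales}), and suppose that $\kappa W(n)\leq|f(n)|\leq W(n)$ on $\cN$. Let $\cC$ be any closed set containing
\begin{equation}\label{polydisc}
\{g\in\IC^{\cN}:\ g=f\text{ on }Z,\ \ |g(n)-f(n)|\leq\eta|f(n)|\text{ for all }n\}.
\end{equation}
With probability at least $1-1/N$ there are
\[
J\geq\exp\big(cL^d/\log^2N\big)
\]
disjoint traps at level $t=\exp(-\frac12(N/L)^s)$. They satisfy (i) and (ii) of Theorem \ref{thm:point}, with both lower bounds divided by $\log N$. The points $g_j$ lie in the set (\ref{polydisc}).
\end{theorem}

\begin{remark}
The sector constraint contains (\ref{polydisc}) if, outside $Z$, the phases of $f$ stay at distance at least $\arcsin\eta$ from $a$ and $b$. The sector may have any fixed positive width. It may also be tight in the sense of \cite{F}, with the extreme phases attained in $Z$. If $b-a\leq\pi$ the constraint is convex, and Lemma \ref{lem:trap} applies to ER. One may add the magnitude constraint $(1-\eta)|f|\leq|g|\leq(1+\eta)|f|$ without changing the conclusion of Theorem \ref{thm:sector}.
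\end{remark}

\begin{proof}
The object is admissible, with a smaller value of $\kappa$. Fix an illumination as in the proof of Theorem \ref{thm:point} which also satisfies $\max_y\|U_y\|_B\leq C\sqrt{\log N}$. Since $L\geq\log^2N$, such illuminations have probability at least $1-1/N$. Run the same construction with
\[
\rho=\rho_0/\log^2N,
\]
where $\rho_0$ is a small constant. Note that $\rho L^d\geq\rho_0\log^2N$ is large. We show that the array $g$ of Step 3 lies in (\ref{polydisc}) on a part of $\cE$ of probability at least $1/2$.

By (\ref{H}),
\[
h(n)-v(n)=L^{-d/2}\sum_{y\in Y}\ep_y\,e^{2\pi\im n\cdot y/L}\,\widetilde\Delta_{y,\tau_y}(n).
\]
The terms are independent. By Lemma \ref{lem:flip}(c), each is bounded by $CL^{-d/2}\sqrt{\log N}\,W(n)$, and their second moments add up to at most $C\rho\log N\,W(n)^2$. Bernstein's inequality \cite{BLM}, applied to the real and imaginary parts, gives
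\[
\IP\Big\{|h(n)-\IE h(n)|>\frac{\eta\kappa}4W(n)\Big\}
\leq4\exp\Big(-\frac{c}{\rho\log N+L^{-d/2}\sqrt{\log N}}\Big).
\]
The denominator is at most $(\rho_0+(\log N)^{-1/2})/\log N$. For small $\rho_0$ the probability is therefore at most $4N^{-3d}$. A union bound and (\ref{mean}) give an event $\cE'\subset\cE$ of probability at least $1/2$ on which
\begin{equation}\label{sup}
|h(n)-v(n)|\leq\frac{\eta\kappa}2W(n)\qquad\text{for all }|n|\leq N^2.
\end{equation}

It remains to check that Step 2 does little harm. Write $H=H_1+H_2$, where $H_1$ has the array $h1_{\{|n|\leq N^2\}}$. By (\ref{sup}), $\|H_1\|_B\leq CL^{d/2}$. By (\ref{crude}) and (\ref{tail}),
\[
\|H_2\|_{L^2}\leq CL^{2d}\exp\big(-\tfrac34N^s(N/L)^s\big)\leq\min_{\cN}W.
\]
So for $n\in\cN$, (\ref{tame}), (\ref{series}) and (\ref{Hprime}) give
\[
|h'(n)-h(n)|\leq L^{-d/2}\|H_1(e^{\im\psi}-1)\|_B\,W(n)+\|\psi\|_{L^\infty}\|H_2\|_{L^2}\leq C\sqrt\rho\,W(n).
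\]
Together with (\ref{sup}), this yields $|g-f|=|h'-v|\leq\eta\kappa W\leq\eta|f|$ on $\cN$. Steps 4--6 now apply with $\cE'$ in place of $\cE$. They give $J\geq\exp(c\rho L^d)$, (\ref{far1}) and (\ref{far2}).
\end{proof}

\subsection{Upper bound}

When $N/L$ is a power of $\log N$, the exponents in Theorems \ref{thm:point} and \ref{thm:sector} are $|\cN|$ divided by a power of $\log N$. A standard argument shows that only this logarithmic factor could be gained.

\begin{proposition}\label{prop:upper}
Suppose that $\cC$ is defined by at most $4|\cN|$ real affine equations and non-strict inequalities, as are point constraints and convex sector constraints. For every object, every phase illumination and every level $t$, there are at most $\exp(C|\cN|)$ disjoint traps at level $t$. Here $C$ depends only on $d$.
\end{proposition}

\begin{proof}
A trap is a union of connected components of $\Omega_t$. Introduce real variables $p_x,q_x$ for $x\in\cM$ and one more variable $q_*$, and impose
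\[
p_x=q_x^2,\qquad p_x^2=|G(x)|^2,\qquad (L/M)^d\sum_{x\in\cM}(p_x-|F(x)|)^2+q_*^2=t^2.
\]
Replace each inequality $\ell(g)\geq0$ defining $\cC$ by $\ell(g)=q_\ell^2$. Then $\Omega_t$ is the projection of a subset of $\IR^m$, $m\leq C|\cN|$, defined by equations of degree at most two. By Milnor's theorem \cite{Mi}, such a set has at most $2\cdot3^{m-1}$ components.
\end{proof}

\section{Conclusions}\label{sec:concl}

With one random phase illumination and a field of view satisfying (\ref{scales}), absolute uniqueness coexists with a nearly maximal number of false local minima. Under point constraints, every admissible object has $\exp(cL^d)$ traps with probability exponentially close to one (Theorem \ref{thm:point}). Under sector and magnitude constraints which leave a fixed relative tolerance outside the known pixels, every object with envelope $W$ has $\exp(cL^d/\log^2N)$ traps with high probability (Theorem \ref{thm:sector}). The residual in these traps is at most $\exp(-\frac12(N/L)^s)$, so a very small residual does not certify a reconstruction. For these constraints, the uniqueness results of \cite{F} cannot be strengthened to stability or to global convergence of ER without further hypotheses.

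We have not estimated the chance that a particular initialization leads to a trap. Nor do our results confine methods that can increase the residual, such as Hybrid Input-Output. It remains open whether exponentially many traps occur with a tight support constraint, with positivity, or with two illuminations.

\appendix
\section{Proof of Theorem \ref{thm:vortex}}

The plan follows the barrier method of Nazarov and Sodin \cite{NS} for nodal domains of Gaussian waves: a prescribed local pattern of large amplitude appears with positive probability, and concentration of measure then produces it at a positive fraction of the sites. Our field is not Gaussian, so we produce the pattern by biasing the phases. We first show that the object has enough frequencies to imitate $P$.

\begin{proposition}\label{prop:approx}
For every admissible $f$ there is $\varphi:Q\to\IC$ with $|\varphi|\leq C$ such that the array $p=L^{-d/2}\varphi|f|^21_Q$ satisfies $\|\chi_3\widehat p-P\|_A\leq\delta/2$.
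\end{proposition}

\begin{proof}
Suppose not. Then there are $L_j\to\infty$ and admissible objects $f_j$ for which no $\varphi$ with $|\varphi|\leq j$ works. Let $\mu_j$ be the measure on $[-1,1]^d$ that gives mass $L_j^{-d}|f_j(n)|^2$ to the point $n/L_j$, for $|n|_\infty\leq L_j$. By (\ref{adm}), a subsequence converges weakly to a nonzero measure $\mu$ with bounded density.

Let $X=L^1(\IR^d,e^{s|\xi|^s}d\xi)$, a Banach algebra under convolution. Put $K_\zeta=\check\chi_3(\cdot-\zeta)$. We claim that $\check P$ lies in the closure in $X$ of
\[
\Big\{\int\varphi(\zeta)K_\zeta\,d\mu(\zeta):\ \varphi\in C([-1,1]^d)\Big\}.
\]
Let $\ell\in X^*$ annihilate this subspace. The function $K_\zeta$ is the transform of
\[
\chi_3(x)e^{-2\pi\im\zeta\cdot x}=\sum_{m\geq0}\chi_3(x)\frac{(-2\pi\im\,\zeta\cdot x\,\chi_4(x))^m}{m!}.
\]
Each $x_i\chi_4$ belongs to $\cG$, so the transformed series converges in $X$ for all $\zeta\in\IC^d$. Thus $\zeta\mapsto\ell(K_\zeta)$ is entire. It vanishes $\mu$-almost everywhere, hence on a subset of $\IR^d$ of positive measure, hence identically. Put $P_1=\chi_0\cdot(\omega-1)$. Then $P=\chi_3(1+P_1)$, and so
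\[
\check P=K_0+\int_{\IR^d}\check P_1(\zeta)K_\zeta\,d\zeta.
\]
The integral converges in $X$ by (\ref{gevrey}). Therefore $\ell(\check P)=0$, and the Hahn--Banach theorem proves the claim.

Choose a continuous $\varphi$ such that $E=\int\varphi(\zeta) K_\zeta\,d\mu-\check P$ has $\|E\|_X<\delta/4$. Define $E_j$ in the same way with $\mu_j$. The functions $E_j$ are equicontinuous, converge pointwise to $E$, and have a common bound of the form (\ref{gevrey}). If $p_j$ is the array built from $f_j$ and $\varphi(\cdot/L_j)$, then
\[
\|\chi_3\widehat{p_j}-P\|_A=L_j^{-d}\sum_n|E_j(n/L_j)|\,e^{s|n/L_j|^s}\longrightarrow\|E\|_X<\delta/4.
\]
For large $j$ this contradicts the choice of $f_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:vortex}]
For $z\in\IC^{\cN}$ put $U_y^z=\chi_3\cdot\widehat{zf}(y+\cdot)$, so that $U_y=U_y^\lambda$. Then
\[
\widetilde{U_y^z}(n)=\sum_{m\in\cN}a(n,m)z(m)e^{-2\pi\im m\cdot y/L},\qquad
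a(n,m)=L^{-d/2}f(m)\,\check\chi_3\Big(\frac{n-m}L\Big).
\]
From (\ref{adm}), (\ref{gevrey}) and $W(m)\leq W(n)/W(n-m)$ we get
\begin{equation}\label{kernel}
|a(n,m)|\leq CL^{-d/2}\,W(n)\,\big(1+|n-m|/L\big)^{-d-1}.
\end{equation}
In particular,
\begin{equation}\label{sums}
\sum_m|a(n,m)|\leq CL^{d/2}W(n),\qquad\sum_m|a(n,m)|^2\leq CW(n)^2.
\end{equation}

\medskip\noindent\emph{Part (ii).}
The first bound in (\ref{sums}) gives $\|U_y\|_B\leq CL^{d/2}$. By the second bound, Hoeffding's inequality and a union bound, with probability at least $1-N^{-2}$ we have
\[
|\widetilde{U_y}(n)|\leq C\sqrt{\log N}\,W(n)\qquad\text{for all }y\in Y,\ |n|\leq N^2.
\]
For $|n|>N^2$ and $m\in\cN$ we have $|n-m|/L\geq N/2$. Then (\ref{kernel}) gives $|\widetilde{U_y}(n)|\leq CW(n)$ for every illumination.

\medskip\noindent\emph{Part (i).}
We need two estimates, with a common constant $C_1\geq1$. First, if the $z(m)$ are independent and centered with $\IE|z(m)|^2\leq1$, then (\ref{sums}) gives
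\begin{equation}\label{expect}
\IE\|U_0^z\|_A\leq CL^{-d}\sum_nW(n)^{1-s}\leq C_1.
\end{equation}
Second, let $z$ be arbitrary. Parseval's identity on $Y$, the Cauchy--Schwarz inequality and (\ref{kernel}) give
\[
\sum_{y\in Y}|\widetilde{U_y^z}(n)|^2=L^d\sum_{j\in\IZ^d/L\IZ^d}\Big|\sum_{m\equiv j}a(n,m)z(m)\Big|^2\leq CW(n)^2\|z\|^2.
\]
By Minkowski's inequality,
\begin{equation}\label{bessel}
\Big(\sum_{y\in Y}\|U_y^z\|_A^2\Big)^{1/2}\leq C_1\|z\|.
\end{equation}

Take $T=8C_1/\delta$, let $\varphi$ and $p$ be given by Proposition \ref{prop:approx}, and put
\[
D_y=\|U_y-T\chi_3\widehat p\|_A.
\]
If $D_y\leq4C_1=\delta T/2$, then $y$ is good. All the $D_y$ have the same distribution, because multiplying $\lambda$ by a linear phase preserves its law.

Put $\sigma=TL^{-d/2}\varphi\overline f1_Q$. Then $\sigma f=Tp$ and $\|\sigma\|\leq C$, and $|\sigma|\leq1/2$ since $L$ is large. Consider the probability density
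\[
\Lambda=\prod_{n\in Q}\Big(1+2\operatorname{Re}\big(\overline{\sigma(n)}\lambda(n)\big)\Big)
\]
with respect to the law of $\lambda$. Under the new law the $\lambda(n)$ are independent, with means $\sigma(n)$ and variances at most one. Since $D_0=\|U_0^{\lambda-\sigma}\|_A$, (\ref{expect}) shows that $\IE[\Lambda1_{\{D_0\leq2C_1\}}]\geq1/2$. Also
\[
\IE\Lambda^2=\prod_{n\in Q}(1+2|\sigma(n)|^2)\leq C.
\]
By the Cauchy--Schwarz inequality, $\IP\{D_0\leq2C_1\}\geq c_1$ for a constant $c_1>0$.

Let $\phi$ equal $1$ on $[0,2C_1]$, vanish on $[4C_1,\infty)$ and be linear in between. The sum
\[
\Xi(\lambda)=\sum_{y\in Y}\phi(D_y)
\]
is at most the number of good sites, and $\IE\,\Xi\geq c_1L^d$. By (\ref{bessel}),
\[
|\Xi(\lambda)-\Xi(\lambda')|\leq\frac1{2C_1}\sum_{y\in Y}\|U_y^{\lambda-\lambda'}\|_A\leq\tfrac12L^{d/2}\|\lambda-\lambda'\|.
\]
Write $\lambda(n)=\exp(2\pi\im\Phi(\gamma_n))$, where the $\gamma_n$ are independent standard normal variables and $\Phi$ is their distribution function. As a function of $(\gamma_n)$, the sum $\Xi$ has Lipschitz constant at most $(\pi L^d/2)^{1/2}$. The Gaussian concentration inequality \cite{BLM} gives
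\[
\IP\{\Xi\leq c_1L^d/2\}\leq\exp\big(-c_1^2L^d/(4\pi)\big).
\]
This proves (i).
\end{proof}

\begin{thebibliography}{99}

\bibitem{BEGM} A. Barnett, C. L. Epstein, L. Greengard and J. Magland, Geometry of the phase retrieval problem, \emph{Inverse Problems} \textbf{36} (2020), 094003.

\bibitem{BLM} S. Boucheron, G. Lugosi and P. Massart, \emph{Concentration Inequalities}, Oxford University Press, 2013.

\bibitem{CJWX} J.-F. Cai, Z. Jin, T. Wu and R. Xia, Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns, arXiv:2609.30825.

\bibitem{CFL} P. Chen, A. Fannjiang and G.-R. Liu, Phase retrieval with one or two diffraction patterns by alternating projections with the null initialization, \emph{J. Fourier Anal. Appl.} \textbf{24} (2018), 719--758.

\bibitem{F} A. Fannjiang, Absolute uniqueness of phase retrieval with random illumination, \emph{Inverse Problems} \textbf{28} (2012), 075008; arXiv:1110.5097.

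\bibitem{Fie} J. R. Fienup, Phase retrieval algorithms: a comparison, \emph{Appl. Opt.} \textbf{21} (1982), 2758--2769.

\bibitem{FW} J. R. Fienup and C. C. Wackerman, Phase-retrieval stagnation problems and solutions, \emph{J. Opt. Soc. Am. A} \textbf{3} (1986), 1897--1907.

\bibitem{GF} M. Guizar-Sicairos and J. R. Fienup, Understanding the twin-image problem in phase retrieval, \emph{J. Opt. Soc. Am. A} \textbf{29} (2012), 2367--2375.

\bibitem{H} M. H. Hayes, The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform, \emph{IEEE Trans. Acoust. Speech Signal Process.} \textbf{30} (1982), 140--154.

\bibitem{Mi} J. Milnor, On the Betti numbers of real varieties, \emph{Proc. Amer. Math. Soc.} \textbf{15} (1964), 275--280.

\bibitem{NS} F. Nazarov and M. Sodin, On the number of nodal domains of random spherical harmonics, \emph{Amer. J. Math.} \textbf{131} (2009), 1337--1357.

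\bibitem{R} L. Rodino, \emph{Linear Partial Differential Operators in Gevrey Spaces}, World Scientific, 1993.

\bibitem{SF} J. H. Seldin and J. R. Fienup, Numerical investigation of the uniqueness of phase retrieval, \emph{J. Opt. Soc. Am. A} \textbf{7} (1990), 412--427.

\bibitem{WY} C. C. Wackerman and A. E. Yagle, Use of Fourier domain real-plane zeros to overcome a phase retrieval stagnation, \emph{J. Opt. Soc. Am. A} \textbf{8} (1991), 1898--1904.

\end{thebibliography}

\end{document}
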